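# Obstructions of every order to Small-Time Local Controllability for multi-input systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study analytic control-affine systems on $\mathbb R^d$ with $r$ control vector fields that are independent at the equilibrium. For $r=d-1$, we prove a necessary and sufficient condition for smooth small-time local controllability with a Hölder cost. If the system is moreover of finite type, the same condition characterizes smooth small-time local controllability itself, which then depends on a finite jet. The condition compares the drift vector field with the brackets of the control fields along analytic arcs and families of arcs, at all orders. For any $r<d$, these data define a convex cone, and a system of finite type has a drift as soon as this cone contains no line. The proof uses resolution of singularities. By a separate argument, we extend Stefani's obstructions of even order to several inputs, for controls small in $L^\infty$. This gives the quartic obstruction left open by Gherdaoui.

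## 1 Introduction

### 1.1 Definitions

Let $1\le r<d$. This article concerns the system
$$x'=f_0(x)+\sum_{i=1}^ru_if_i(x),\qquad x(0)=0.\tag{1.1}$$
Throughout, the vector fields are real-analytic near $0\in\mathbb R^d$, $f_0(0)=0$, and $f_1(0),\dots,f_r(0)$ are linearly independent. When $r=d-1$, (1.1) is called a *hypersurface system*. The following scale of notions is due to Beauchard and Marbach [2].

**Definition 1.1 (STLC).** System (1.1) is *$W^{m,\infty}$-STLC* if, for all $T,\rho>0$, the states reached at time $T$ with $\|u\|_{W^{m,\infty}}\le\rho$ form a neighborhood of $0$. It is *smooth-STLC* if this holds for every $m\in\mathbb N$.

It is *smooth-STLC with a Hölder cost* if there is $\alpha>0$ such that, for all $T$ and $m$, every small $x^*$ is reached at time $T$ with $\|u\|_{W^{m,\infty}}\le C_{T,m}|x^*|^\alpha$.

Our sufficient condition uses controls in $C_c^\infty(0,T)$, and our obstructions assume no boundary condition. The results therefore also hold if the controls are required to vanish at both ends.

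### 1.2 Illustrative examples

**Example 1.2.** Consider
$$x_1'=u_1,\qquad x_2'=u_2,\qquad x_3'=g(x_1,x_2)+a_1(x_1,x_2)u_1+a_2(x_1,x_2)u_2,\tag{1.2}$$
where $g(0)=0$ and $g>0$ elsewhere. The term $g$ increases $x_3$, and one asks which terms $a_1,a_2$ can overcome it. When $g$ is a positive definite quadratic form, this is the model problem of Gherdaoui [10]. The quadratic theory says nothing about $g=x_1^4+x_2^4$.

**Example 1.3.** Let $k\ge3$ and $n\geq0$. In (1.2), take
$$x_3'=(x_2^2-x_1^3)^2+x_1^{2k}+x_1^{n+1}u_2 .$$
The lowest-order part of $g$ is only semidefinite. We will see that this system is smooth-STLC if and only if $n\le k$. For large $k$, the answer is decided by terms of high order, in a thin neighborhood of the cusp $x_2^2=x_1^3$.

### 1.3 Drifts

We use the following variant of the definitions in [3, 10].

**Definition 1.4 (Drift).** Let $\mathbb P\neq0$ be a linear form on $\mathbb R^d$ and $\Delta\ge0$ a functional of the trajectory. System (1.1) has a *drift in $W^{m,\infty}$ for $\mathbb P$, with strength $\Delta$*, if there are $c,C,\rho>0$ and $\alpha\ge0$ such that
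$$\mathbb Px(T)\ge c\Delta-C|x(T)|^2\qquad\text{whenever }T\le\rho,\quad\|u\|_{W^{m,\infty}}\le\rho T^\alpha.\tag{1.3}$$

Such a system is not $W^{m,\infty}$-STLC: if $\mathbb Pe=1$, (1.3) excludes the targets $-\varepsilon e$ for small $\varepsilon>0$.

### 1.4 Geometric background

Choose linear coordinates $x=(y,z)\in\mathbb R^r\times\mathbb R^{d-r}$ with $f_i(0)=(e_i,0)$. The span of $f_1,\dots,f_r$ is the kernel of an $\mathbb R^{d-r}$-valued one-form $\theta=dz-a(y,z)\,dy$, with $a(0)=0$. Set $g:=\theta(f_0)$. The trajectories of (1.1) are the solutions of
$$z'=g(y,z)+a(y,z)\,y',\qquad (y,z)(0)=0,\tag{1.4}$$
where the curve $y$ is free. Below, $\operatorname{ord}F$ is the largest $k$ such that $s^k$ divides the analytic germ $F$.

**Definition 1.5 (Arcs and pencils).** A *horizontal arc* is a nonconstant analytic germ $\gamma(s)$ with $\gamma(0)=0$ and $\theta(\gamma')=0$. It *generates* $v\ne0$, with exponent $k$, if $g(\gamma(s))=s^kv+O(s^{k+1})$.

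A *pencil* is an analytic germ $\Gamma(s,\sigma)$ at $(0,0)$ with $\Gamma(0,\sigma)=0$ and $\theta(\partial_s\Gamma)=0$. It is *compensating* if, for some $k$ and some analytic $\psi$,
$$g\circ\Gamma=O(s^k),\qquad\theta(\partial_\sigma\Gamma)=s^k\psi(s,\sigma),\qquad v:=\psi(0,0)\ne0 .$$
It then *generates* $v$ and $-v$, with exponent $k$.

**Definition 1.6 (Cone and type).** The cone $K\subset\mathbb R^{d-r}$ is the smallest closed convex cone containing $0$ and all the generated vectors. The system has *type $N$* if $\operatorname{ord}(g\circ\gamma)\le N\operatorname{ord}\gamma$ for every horizontal arc. It is of *finite type* if this holds for some $N\in\mathbb N^*$.

**Remark 1.7.** Viewed in $\mathbb R^d/\operatorname{Span}(f_1(0),\dots,f_r(0))$, the cone does not depend on the coordinates. For $r=d-1$, one may use $\theta=\det(f_1,\dots,f_r,\cdot)$.

Pencils measure the brackets of the control fields, since
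$$\partial_s\big(\theta(\partial_\sigma\Gamma)\big)=d\theta(\partial_s\Gamma,\partial_\sigma\Gamma),\qquad d\theta(f_i,f_j)=-\theta([f_i,f_j]).$$
The exponent $k=1$ detects the brackets $[f_i,f_0](0)$. The exponent $k=2$ detects $[f_i,f_j](0)$ and $[f_i,[f_j,f_0]](0)$, which appear in the quadratic conditions of [10, 12].

### 1.5 Main results

The main result is the following criterion. We set
$$Z:=\{g=f_1g=\dots=f_rg=0\}.$$
For $r=d-1$, this is the set of controlled equilibria at which the linearized system is not controllable.

**Theorem 1.8.** *Let $r=d-1$. The following assertions are equivalent.*

1. *$K=\mathbb R$. That is, horizontal arcs generate numbers of both signs, or there is a compensating pencil.*
2. *System (1.1) is smooth-STLC with a Hölder cost.*
3. *For some $N$, every analytic system with the same $N$-jet at $0$ is smooth-STLC.*

*If the system is of finite type, or if $0$ is not an accumulation point of $Z$, they are also equivalent to:*

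4. *System (1.1) is smooth-STLC.*

*Under either of these two assumptions, a system that is not smooth-STLC has a drift in some $W^{m,\infty}$. For a system of type $N$, the validity of 1–4 depends only on its $N$-jet.*

For Example 1.2, the criterion is an integrability condition.

**Corollary 1.9.** *Let $g,a_1,a_2$ be analytic near $0\in\mathbb R^2$, with $g(0)=0$ and $g>0$ away from $0$. System (1.2) is smooth-STLC if and only if the function*
$$\frac{|\partial_1a_2-\partial_2a_1|}{g}$$
*is not integrable near $0$.*

**Example 1.10.** For $g=x_1^4+x_2^4$, the system is smooth-STLC exactly when $\partial_1a_2-\partial_2a_1$ has a nonzero $2$-jet at $0$.

In Example 1.3, the substitution $x_2=|x_1|^{3/2}t$ shows that $\int g^{-1}dx_2$ has size $x_1^{-k-3/2}$ for $x_1>0$ and $|x_1|^{-9/2}$ for $x_1<0$. Hence $|x_1|^n/g$ is integrable if and only if $n\ge k+1$.

**Example 1.11.** Assertion 4 does not imply assertion 1 without an additional assumption. On $\mathbb R^4$, consider
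$$y'=u\in\mathbb R^3,\qquad z'=y_1^2+y_2^2+y_1y_3u_2 .$$
On a pencil with $y_1,y_2=O(s^k)$, one has $\theta(\partial_\sigma\Gamma)=O(s^{2k+1})$. Thus $K=\mathbb R_+$.

Now hold $y_3$ at a small value $\varepsilon$ during some time interval. Within it, take $(y_1,y_2)=\lambda\chi(t)(\cos Lt,\pm\sin Lt)$, where $\chi$ is a cut-off function. If $\varepsilon L$ is large, $z$ changes by a multiple of $\lambda^2$ of either sign. One then brings $y_3$ back to $0$ and steers $y$ to its target. For fixed $\varepsilon$ and $L$, $\lambda$ tends to $0$ with the target, so the system is smooth-STLC.

Theorem 1.8 follows from a statement valid for any number of inputs.

**Theorem 1.12.** *Let $1\le r<d$.*

1. *If $K=\mathbb R^{d-r}$, there is $N$ such that every analytic system with the same $N$-jet is smooth-STLC with a Hölder cost.*
2. *Assume that $K$ contains no line and that the system has type $N$. Then there is $m$ with the following property. For every linear form $\mathbb P$ that is positive on $K\setminus\{0\}$, the system has a drift in $W^{m,\infty}$ for $(y,z)\mapsto\mathbb Pz$, with strength $\int_0^T|y|^N$.*

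The last result allows $K$ to contain lines, but requires a definite homogeneous form. Give weight $0$ to $f_0$, and weight $1$ to each $f_i$ *and to each $[f_i,f_j]$*, for $1\le i,j\le r$. Let $\mathcal L_k$ be the span of the iterated brackets of these fields with total weight at most $k$. For $\xi\in\mathbb R^r$, let $f_\xi:=\sum_i\xi_if_i$.

**Theorem 1.13.** *Let $n\ge2$ be even. Assume that a linear form $\mathbb P$ vanishes on $\mathcal L_{n-1}(0)$ and that*
$$\mathbb P\big(\operatorname{ad}_{f_\xi}^n(f_0)(0)\big)>0\qquad\text{for all }\xi\ne0 .$$
*Then (1.1) has a drift in $L^\infty$ for $\mathbb P$, with strength $\int_0^T|\int_0^tu|^n\,dt$. In particular, it is not $L^\infty$-STLC.*

For $r=2$ and $n=4$, the inequalities proposed in [10, Section 4.7] imply this positivity. Theorem 1.13 supplies the compensating space and the proof that were left open there.

**Remark 1.14.** We do not determine the least $m$ in Theorem 1.12. In particular, Theorem 1.8 does not characterize $L^\infty$-STLC. If $d-r\ge2$, Theorem 1.12 gives no conclusion for a proper cone containing a line.

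### 1.6 The strategy to prove drifts

Assume that $K$ contains no line and that the system is of finite type. We look for a function $h(y)$ such that $\mathbb P(z-h(y))$ increases along trajectories, up to small errors. This requires that, on the graph of $h$, $\mathbb Pg$ be positive and $\theta$ be negligible compared with $g$.

The absence of compensating pencils gives such an $h$ on any chart where the size of $g$ is a monomial. The difficulty is that this size depends on $h$, through $z$, so that there is no given function to resolve. We construct a subanalytic function $\Phi(y)$ that has the size of $g$ along every horizontal arc. The construction is a double induction, on the precision and on the dimension. Resolving $\Phi$ then gives $h$.

The resulting estimates hold for polynomial paths, with a gain $|y|^\eta$ whose exponent is independent of the degree. This gain absorbs the errors made when a smooth trajectory is cut into polynomial pieces.

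### 1.7 State of the art

#### 1.7.1 For single-input systems

Sussmann [17] proved the first quadratic obstruction. Stefani [16] proved its analogue at every even order, which is the case $r=1$ of Theorem 1.13. Beauchard and Marbach treated all quadratic drifts in [2, 3] and quartic ones in [4]. See [15] for a survey.

#### 1.7.2 For multi-input systems

Sussmann's theorem [18] is the classical sufficient condition. Quadratic necessary conditions are due to Hirschorn and Lewis [12], to Giraldi, Lissy, Moreau and Pomet [11], and to Gherdaoui [10]. The last paper also covers quadratic drifts in higher primitives of the controls, which we do not address.

Beauchard and Marbach [5] recently classified good and bad brackets at all orders. Their necessary condition assumes that all bad brackets but one vanish at $0$. It therefore does not decide competitions between several bad brackets, as in Examples 1.2 and 1.3.

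Hypersurface systems were studied by Hunt [13], without smallness constraints on the controls. We know of no earlier necessary and sufficient condition at all orders for small controls and non-commuting inputs. Agrachev [1] asked whether STLC can be recognized from a finite jet. For smooth-STLC of hypersurface systems, Theorem 1.8 says exactly when it can.

#### 1.7.3 Borrowed tools

Section 4 uses the power series method, see [8]. Replacing smooth curves by polynomial pieces is a standard device, used for instance by Yomdin [19]. Reading integrability on a resolution is classical for multiplier ideals [14]. The adapted function of Section 5 comes from Stefani [16] and Bianchini–Stefani [6].

### 1.8 Structure of the article

Section 2 collects the tools. Section 3 proves the second part of Theorem 1.12. Section 4 proves its first part and Theorem 1.8. Section 5 proves Theorem 1.13. The appendix treats the assumption on $Z$ and Corollary 1.9.

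## 2 Requirements for the proof

We write $F\lesssim G$ for $F\le CG$, and $F\asymp G$ when $F\lesssim G\lesssim F$. The ball of radius $\rho$ centered at $0\in\mathbb R^r$ is $B_\rho$.

### 2.1 Controls and curves

**Lemma 2.1.** *Let $m\in\mathbb N$ and $T\le1$. If one of the norms $\|u\|_{W^{m,\infty}}$, $\|y'\|_{W^{m,\infty}}$ is small enough, the trajectory exists on $[0,T]$ and the two norms are comparable. The constants are independent of $T$.*

*Proof.* One has $y'=F(x)+B(x)u$, with $F(0)=0$ and $B(0)=I$. Grönwall's lemma, applied to (1.1) or to (1.4), bounds $|x|$ by either norm. Differentiating the relation between $u$ and $y'$ repeatedly gives the result. ∎

### 2.2 Subanalytic geometry

"Subanalytic" means globally subanalytic. Subanalytic functions need not be continuous. We use the following facts, see [7, 9].

- Subanalytic sets are stable under first-order definitions. Analytic functions on compact boxes are subanalytic.
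- A subanalytic family of nonempty sets has a subanalytic selection.
- Subanalytic sets have finite decompositions into $C^1$ cells. Thus a subanalytic function of one variable is piecewise $C^1$ and monotone, and the number of pieces is bounded in a subanalytic family.
- A subanalytic function of $s>0$ has a convergent Puiseux expansion at $0$.

**Lemma 2.2.** *Let $F,G\ge0$ and $\varrho>0$ be subanalytic functions on the same set. If $F=O(G)$ along every subanalytic curve on which $\varrho\to0$, then $F\le CG$ wherever $\varrho$ is small.*

*Proof.* Otherwise, select subanalytically, for each $s>0$, a point where $\varrho<s$ and $sF>G$. This curve contradicts the assumption. ∎

An *arc in $A\subset\mathbb R^r\setminus\{0\}$* is a subanalytic curve $y(s)\in A$, defined for small $s>0$, that tends to $0$. It becomes analytic after a substitution $s\mapsto s^k$. It therefore lifts to a unique horizontal arc $(y,\bar z_y)$. We set $\bar g_y:=g(y,\bar z_y)$. For $j\in\mathbb N^*$, we define $\nu_j(y)\in\mathbb Q$ by
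$$|\bar g_y|+|y|^j\asymp|y|^{\nu_j(y)}\qquad\text{as }s\to0 .$$
This number does not depend on the parametrization. In estimates along an arc, the constants may depend on the arc.

### 2.3 Monomial charts

**Definition 2.3.** Let $A\subset\mathbb R^r\setminus\{0\}$ be bounded and subanalytic. A *gauge* on $A$ is a subanalytic function $\Phi$ with $|y|^j\lesssim\Phi(y)\lesssim1$ for some $j$.

A *chart* of $(A,\Phi)$ is an analytic germ $\pi:(\mathbb R^n,0)\to(\mathbb R^r,0)$ that maps a cube $(0,\varepsilon)^n$ into $A$ and satisfies
$$|\pi(w)|\asymp|w^\mu|\ \text{ near }0,\qquad\Phi(\pi(w))\asymp w^q\ \text{ on the cube}.$$
The monomials involve only $w_1,\dots,w_\ell$, for some $\ell\ge1$, with $\mu_i\ge1$ and $q_i\ge0$. We set $W:=w_1\cdots w_\ell$.

**Lemma 2.4.** *There is a family of charts of $(A,\Phi)$ such that, however small their cubes are chosen, finitely many of the images cover $A\cap B_\rho$ for some $\rho>0$.*

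*Proof.* A *quadrant* is a set defined by prescribing the sign, $+$, $-$ or $0$, of each coordinate. Let $\mathcal G$ be the graph of $\Phi$. Hironaka's rectilinearization theorem [7, Theorem 0.2] gives finitely many analytic maps $\varphi:\mathbb R^{r+1}\to\mathbb R^{r+1}$ and compact sets $L_\varphi$. The sets $\varphi(L_\varphi)$ cover $\mathcal G$, and each $\varphi^{-1}(\mathcal G)$ is a union of quadrants.

Restrict $\varphi$ to the linear span of one of these quadrants. Consider the coordinates of this span, together with the pull-backs of $|y|^2$ and of the last coordinate of $\mathbb R^{r+1}$. By [7, Corollary 4.9], a proper surjective analytic map from a manifold makes their product locally a monomial times a unit. The same then holds for each factor.

Near each point above $L_\varphi$, the preimage of the quadrant is therefore a union of quadrants. After changes of sign, each of them is a cube on which the composite map is $(\pi,\Phi\circ\pi)$, where $|\pi|^2$ and $\Phi\circ\pi$ are monomials times units. By compactness, finitely many such cubes cover $A$, however small they are.

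The cubes with $\pi(0)\neq0$ can be chosen with images away from $0$. The others are charts: since $\Phi\gtrsim|y|^j$, every variable of the monomial of $\Phi\circ\pi$ occurs in that of $|\pi|^2$. ∎

## 3 Necessary condition for STLC: cones without lines

In this section, $K$ contains no line. We fix a linear form $\mathbb P$ that is positive on $K\setminus\{0\}$. Then $\mathbb P\bar g_y\asymp|\bar g_y|$ along every arc. Moreover, no pencil is compensating, even after a translation in $\sigma$. Hence, for every pencil,
$$g\circ\Gamma=O(s^k)\quad\Longrightarrow\quad\theta(\partial_\sigma\Gamma)=O(s^{k+1}).\tag{3.1}$$

### 3.1 Integration on one chart

Let $\pi$ be a chart. For $i\le\ell$, let $h_i$ be the analytic solution of
$$\partial_ih_i=a(\pi,h_i)\,\partial_i\pi,\qquad h_i=0\ \text{ on }\{w_i=0\}.$$
Set $\Psi_i:=(\pi,h_i)$, $h_\pi:=h_1$ and $\Psi:=\Psi_1$. Since $\pi=0$ on $\{W=0\}$, every $h_i$ vanishes on $\{W=0\}$.

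**Lemma 3.1.** *Let $q\in\mathbb N^\ell$ be such that $w_i^{q_i}$ divides $g\circ\Psi_i$ for each $i\le\ell$. On a small closed cube $[0,\varepsilon]^n$,*
$$|g\circ\Psi|\lesssim w^q,\qquad|\theta(\partial_k\Psi)|\lesssim\begin{cases}w^qW/w_k&\text{if }k\le\ell,\\ w^qW&\text{if }k>\ell.\end{cases}\tag{3.2}$$
*If $w(s)$ is a subanalytic curve in this cube and $y=\pi(w)$ is an arc, then*
$$|\bar z_y-h_\pi(w)|\lesssim w^qW,\qquad|\bar g_y|\lesssim w^q.\tag{3.3}$$

*Proof.* Let $i\le\ell$, $k\ne i$, and let $w^0$ satisfy $w^0_i=0$. The map $(s,\sigma)\mapsto\Psi_i(w^0+se_i+\sigma e_k)$ is a pencil. By (3.1), $w_i^{q_i+1}$ divides $\theta(\partial_k\Psi_i)$. For $k=i$, this function is zero.

The difference $\delta=h_i-h_1$ vanishes on $\{w_1=0\}$ and satisfies
$$\partial_1\delta=\big(a(\Psi_i)-a(\Psi_1)\big)\partial_1\pi+\theta(\partial_1\Psi_i).$$
By Grönwall's lemma, $\delta=O(w_i^{q_i+1})$. Since $\delta$ is analytic, it is divisible by $w_i^{q_i+1}$.

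Replacing $\Psi_i$ by $\Psi$, we find that $w_i^{q_i}$ divides $g\circ\Psi$ and $\theta(\partial_i\Psi)$, and that $w_i^{q_i+1}$ divides $\theta(\partial_k\Psi)$ for $k\ne i$. This holds for every $i\le\ell$, which proves (3.2).

For (3.3), we may assume that $w(s)$ is analytic. Then $w^qW\asymp s^\beta$ with $\beta\ge1$, and $|w_k'/w_k|\lesssim1/s$ for $k\le\ell$. By (3.2), the function $\delta=\bar z_y-h_\pi(w)$ satisfies $|\delta'|\lesssim|\delta|+s^{\beta-1}$ and $\delta(0)=0$. This gives the first estimate. The second follows from it and from (3.2). ∎

**Lemma 3.2.** *Let $A\subset\mathbb R^r\setminus\{0\}$ be bounded and subanalytic, with $0\in\overline A$. Then $\nu_j$ attains its minimum on the arcs in $A$.*

*Proof.* Take the charts of $(A,1)$. On each one, let $q_i$ be the largest integer $\le j\mu_i$ such that $w_i^{q_i}$ divides $g\circ\Psi_i$. Choose a finite cover by cubes on which Lemma 3.1 holds. Let $Q\le j$ be the least of the ratios $q_i/\mu_i$.

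By subanalytic selection, every arc in $A$ lifts to one of the cubes. Then (3.3) gives $\nu_j\ge Q$. Equality holds on the image of a generic segment parallel to $e_i$, for a chart and an index that realize $Q$. ∎

### 3.2 Integration along paths

For a path $p$, we write $\|p\|:=\max|p|$. Gauges are extended by $\Phi(0)=0$.

**Proposition 3.3.** *Let $\Phi$ be a gauge on $A$ such that $|\bar g_y|\lesssim\Phi(y)$ along every arc in $A$. There are $\eta\in(0,\frac12]$ and a subanalytic map $h$, defined on $A\cup\{0\}$ near $0$ with $h(0)=0$, such that the following hold.*

(a) *Along every arc in $A$, $|\bar z_y-h(y)|\lesssim|y|^\eta\Phi(y)$.*

(b) *For every subanalytic family of continuous paths $p:[0,1]\to A\cup\{0\}$, there is $C$ such that, when $\|p\|$ is small, the solution of $\zeta'=a(p,\zeta)p'$, $\zeta(0)=h(p(0))$ satisfies*
$$\sup|\zeta-h(p)|\le C\|p\|^\eta\sup\Phi(p).$$

The exponent $\eta$ does not depend on the family of paths.

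*Proof.* Let $\pi$ be a chart of $(A,\Phi)$. The assumption, applied to the segments parallel to $e_i$, shows that $w_i^{q_i}$ divides $g\circ\Psi_i$. Choose a finite cover by cubes on which Lemma 3.1 holds. Let $\eta:=1/(2\max\mu_i)$, the maximum being over all these charts. Then $W^{1/2}\lesssim|\pi|^\eta$.

For each small $y\in A$, select subanalytically a chart and a point $w(y)$ of its cube above $y$. Set $h(y):=h_\pi(w(y))$. Assertion (a) follows from (3.3).

We next compare two charts $\pi,\tilde\pi$, possibly equal. If $w,\tilde w$ lie in their closed cubes and $\pi(w)=\tilde\pi(\tilde w)$ is small, then
$$|h_\pi(w)-h_{\tilde\pi}(\tilde w)|\lesssim w^qW+\tilde w^{\tilde q}\tilde W.\tag{3.4}$$
Indeed, the left side vanishes if the common image is $0$. Along a subanalytic curve of pairs whose common image is an arc $y$, (3.3) compares both terms with the same function $\bar z_y$. Lemma 2.2 then gives (3.4).

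Let $p$ belong to the family, and set $S:=\|p\|^\eta\sup\Phi(p)$. The length of $p$ is $O(\|p\|)$, because its coordinates have a bounded number of intervals of monotonicity. A bounded number of points cuts $[0,1]$ into open intervals $I$ of two kinds. Either $p\equiv0$ on $I$, or $w=w(p(t))$ stays in one cube, is $C^1$ and has monotone coordinates.

In the second case, $W/w_k\le W^{1/2}w_k^{-1/2}$ for $k\le\ell$. Thus (3.2) gives
$$\int_I\Big|\theta\Big(\frac{d}{dt}\Psi(w)\Big)\Big|\lesssim\sup_I\big(w^qW^{1/2}\big)\sum_k\int_Iw_k^{-1/2}|w_k'|\lesssim S .$$
By (3.4), the jumps of $h(p)$ at the cutting points are $O(S)$. Hence $\delta=\zeta-h(p)$ satisfies
$$|\delta(t)|\lesssim S+\int_0^t|\delta||p'|.$$
Grönwall's lemma gives (b). ∎

### 3.3 A subanalytic gauge for the drift

This is the central step of the proof.

**Proposition 3.4.** *For every $j\ge1$, there is a gauge $\Phi_j$ on a punctured ball such that $\Phi_j(y)\asymp|\bar g_y|+|y|^j$ along every arc.*

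*Proof.* Take $\Phi_1=|y|$. Assume that $\Phi_j$ is constructed, and let $H$ be the map that Proposition 3.3 associates with it, on a ball $B_\rho$. Set
$$b:=\mathbb P(\partial_yg+\partial_zg\,a),\qquad\alpha(y):=b(y,H(y)).$$
The row vector $\alpha$ is bounded and subanalytic. Whenever $\zeta'=a(p,\zeta)p'$,
$$\frac d{dt}\mathbb Pg(p,\zeta)=b(p,\zeta)\,p'.\tag{3.5}$$

We prove the following claim by induction on $n$.

> Every subanalytic set $A\subset B_\rho\setminus\{0\}$ of dimension at most $n$ carries a positive subanalytic function $\Phi$ such that $\Phi(y)\asymp|y|^{\nu_{j+1}(y)}$ along every arc in $A$.

For $A=B_\rho\setminus\{0\}$, the claim gives $\Phi_{j+1}$, which is a gauge near $0$ by Lemma 2.2.

The claim is stable under finite unions, and is trivial if $0\notin\overline A$. If $n\le1$, then near $0$ the set $A$ consists of finitely many arcs. On each one, we take the appropriate rational power of $|y|$. Now let $n\ge2$.

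*Step 1: monotone paths on spheres.* Decompose $\{(|y|,y);\ y\in A\}$ into $C^1$ cells. Cells on which $|y|$ is constant stay away from $0$. Cells of dimension less than $n$ are covered by induction. Each remaining cell is parametrized by its free coordinates, in the form
$$y=P(\omega,t),\qquad(\omega,t)\in\mathbb R^{n-1}\times\mathbb R,\qquad|P(\omega,t)|=\omega_1 .$$
Decompose the parameter set further, again using induction for the parts of lower dimension. We may then assume that it has the form $\{t_-(\omega)<t<t_+(\omega)\}$, and that $\alpha(P)\partial_tP$ and each coordinate of $\partial_tP$ have constant sign. Changing $t$ into $-t$ if necessary, we get $\alpha(P)\partial_tP\ge0$.

For $y=P(\omega,t)$, let
$$y^-:=\lim_{t'\to t_-(\omega)}P(\omega,t').$$
Then $|y^-|=|y|$. The points $y^-$ form a subanalytic set of dimension less than $n$. By induction, this set carries a function $\Phi^-$ as in the claim.

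Let $p_y$ be the path from $y^-$ to $y$ along $P(\omega,\cdot)$. Its coordinates are monotone, so it can be parametrized subanalytically by its $\ell^1$-length $\tau\in[0,L_y]$, with $L_y\lesssim|y|$. The function
$$F_y(\tau):=\alpha(p_y(\tau))\,p_y'(\tau)$$
satisfies $0\le F_y\le C$.

*Step 2: definition of $\Phi$.* The integral $V(y):=\int_0^{L_y}F_y$ need not be subanalytic. We replace it by
$$V^*(y):=\sup_{\lambda>0}\ \lambda\operatorname{meas}\{\tau;\ F_y(\tau)>\lambda\}.$$
This function is subanalytic, because each set being measured consists of a bounded number of intervals. Since $V\le\int_0^C\min(L_y,V^*/\lambda)\,d\lambda$,
$$V^*\le V\lesssim V^*(1+|\log V^*|).\tag{3.6}$$
We define $\Phi(y):=\Phi^-(y^-)+V^*(y)$.

*Step 3: verification along an arc.* Let $y(s)$ be an arc in the cell, parametrized so that $|y(s)|=s$. Let $A'$ be the union of the paths $p_{y(s)}$. Its intersection with the sphere of radius $s$ is the path $p_{y(s)}$.

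By Lemma 3.2, $\nu_{j+1}$ has a minimum $Q\le j+1$ on the arcs in $A'$. It is attained by an arc $y^*(s)=p_{y(s)}(\tau^*(s))$. Apply Proposition 3.3 to $A'$ with the gauge $|y|^Q$, and call $h$ the resulting map. Let $\eta>0$ be an exponent valid for both $h$ and $H$.

Every arc in $A'$ satisfies $\nu_j\ge\min(Q,j)\ge Q-1$. Assertion (a), for $h$ and for $H$, and Lemma 2.2 give
$$|h-H|\lesssim|y|^{Q-1+\eta}\qquad\text{on }A'\text{ near }0.$$
Let $\zeta$ be the lift of $p=p_{y(s)}$ that starts from $h(y^-)$. By (b), $|\zeta-h(p)|\lesssim s^{Q+\eta}$. Therefore
$$|b(p,\zeta)-\alpha(p)|\lesssim s^{Q-1+\eta}.$$
The path has length $O(s)$, which recovers the missing power of $s$. Integrating (3.5) and using (a) at the endpoints, we obtain
$$\mathbb P\bar g_y=\mathbb P\bar g_{y^-}+V(y)+O(s^{Q+\eta}),\qquad\mathbb P\bar g_{y^*}=\mathbb P\bar g_{y^-}+\int_0^{\tau^*}F_y+O(s^{Q+\eta}).\tag{3.7}$$

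Since $F_y\ge0$, it follows that $\mathbb P\bar g_y\ge\mathbb P\bar g_{y^*}-O(s^{Q+\eta})$. Now $\mathbb P\bar g_{y^*}+s^{j+1}\asymp s^Q$, so $\nu_{j+1}(y)\le Q$. By minimality, $\nu_{j+1}(y)=Q$.

The first identity in (3.7) and the property of $\Phi^-$ now give
$$\Phi^-(y^-)+V(y)\asymp s^Q.$$
By (3.6),
$$\Phi(y)\lesssim s^Q\lesssim\Phi(y)\big(1+|\log\Phi(y)|\big).$$
As $\Phi(y(s))$ has a Puiseux expansion, this forces $\Phi(y(s))\asymp s^Q$. The claim is proved. ∎

### 3.4 Estimates on polynomial paths

From now on, the system has type $N$. Let $\Phi:=\Phi_N$, so that $\Phi\asymp|\bar g_y|$ along every arc. Let $h$ and $\eta$ be given by Proposition 3.3, and set $G(y):=g(y,h(y))$. Near $0$,
$$|y|^N\lesssim\Phi\asymp|G|\asymp\mathbb PG,\qquad|h(y)|\lesssim|y|^2.\tag{3.8}$$

By Lemma 2.2, it suffices to check this along arcs. There, (a) gives $G=\bar g_y+o(\Phi)$, hence the first part. This part holds for every form positive on $K\setminus\{0\}$, with the same $h$ and $\eta$.

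For the second part, $\bar z_y=O(|y|^2)$ because $a(0)=0$. Also $\partial_yg(0)=0$, since otherwise two opposite rays would generate a line in $K$. Thus $\Phi=O(|y|^2)$, and (a) concludes.

**Lemma 3.5.** *Let $m\in\mathbb N^*$. Let $p$ be a polynomial path of degree at most $m$ on $[0,1]$, with $\|p\|$ small, and set $M:=\sup\Phi(p)$. With constants independent of $p$ and of $t\in[0,1]$,*
$$\Big|h(p(t))-h(p(0))-\int_0^ta(p,h(p))\,p'\Big|\lesssim\|p\|^\eta M,\qquad M\lesssim\int_0^1\Phi(p).$$

*Proof.* These paths form a subanalytic family, and $\|p'\|\lesssim\|p\|$. The first estimate follows from Proposition 3.3(b). Let $\zeta$ be the lift considered there.

Replace $a$ and $g$ by their Taylor polynomials of order $N$, and perform $N$ Picard iterations for $\zeta$. One has $|\zeta|\lesssim\|p\|$, and each iteration gains a factor $\|p\|$. This yields a polynomial $R(t)$, of degree bounded in terms of $m$ and $N$, such that
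$$|g(p,\zeta)-R|\lesssim\|p\|^{N+1}\lesssim\|p\|M.$$
Consequently, $|G(p)-R|\lesssim\|p\|^\eta M$. All norms on polynomials of bounded degree are equivalent, so
$$M\lesssim\sup|R|+\|p\|^\eta M\lesssim\int_0^1|R|+\|p\|^\eta M\lesssim\int_0^1\Phi(p)+\|p\|^\eta M .$$
The last term is absorbed when $\|p\|$ is small. ∎

### 3.5 Proof of the drift

*Proof of Theorem 1.12, part 2.* Fix $m$ with $m\eta\ge2N+2$. Let $T\le\rho$ and $\|u\|_{W^{m,\infty}}\le\rho T^{2/\eta}$, with $\rho$ small. By Lemma 2.1,
$$\|y'\|_{W^{m,\infty}}\le1,\qquad s:=\max|y|\le T^{2/\eta}.$$
If $s=0$, then $x\equiv0$ and there is nothing to prove. The constants below are independent of $T$ and $u$.

Divide $[0,T]$ into intervals $I_i$ of equal length $\tau\in[\frac12s^{\eta/2},s^{\eta/2}]$. On each one, interpolate $y$ by a polynomial of degree at most $m$, at equally spaced nodes that include the endpoints. The resulting curve $\tilde y$ is continuous, equals $y$ at $0$ and at $T$, and satisfies
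$$|y-\tilde y|+|y'-\tilde y'|\lesssim\tau^m\le s^{N+1}.$$

Set $D:=\int_0^T\Phi(\tilde y)$ and $M_i:=\sup_{I_i}\Phi(\tilde y)$. By (3.8) and Lemma 3.5,
$$s^N\lesssim\sum_iM_i\lesssim D/\tau.$$
It follows that
$$s^{N+1}+s^\eta\sum_iM_i\lesssim s^{\eta/2}D\le TD.\tag{3.9}$$
Summing the first estimate of Lemma 3.5 over the intervals gives
$$h(\tilde y(t))=\int_0^ta(\tilde y,h(\tilde y))\,\tilde y'+O(TD).$$

Subtract this from the integral form of (1.4). By (3.9), the function $\delta:=z-h(\tilde y)$ satisfies
$$\Big|\delta(t)-\int_0^tG(\tilde y)\Big|\lesssim\int_0^t|\delta|+TD .$$
Grönwall's lemma gives $|\delta|\lesssim D$. Inserting this bound and using (3.8), we get, for small $T$,
$$\mathbb P\delta(T)\ge(c-CT)D\ge\tfrac c2D.$$
Finally, $\int_0^T|y|^N\lesssim D+s^{N+1}\lesssim D$ and $|h(y(T))|\lesssim|x(T)|^2$. This is (1.3). ∎

## 4 Sufficient condition for STLC, and the hypersurface case

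### 4.1 Elementary motions

For a curve $\tilde x(t)$, we call $R:=g(\tilde x)-\theta(\tilde x')$ its *defect*.

**Lemma 4.1.** *Let $v$ be generated with exponent $k$. Let $\varepsilon\in(0,1)$ and let $I$ be an open interval. There is a smooth family of curves $\tilde x^s(t)$, vanishing for $s=0$ and for $t$ outside a compact subset of $I$, whose defect is $s^kR_0(t)+O(s^{k+1})$, with*
$$\Big|\int R_0-v\Big|\le\varepsilon,\qquad\int|R_0|\le|v|+1 .$$

*Proof.* Let $\chi\in C_c^\infty(I)$ be nonnegative. For a horizontal arc, take $\tilde x^s=\gamma(s\chi(t))$, with $\int\chi^k=1$.

For a pencil, we may assume that $\psi(0,0)=v$, by changing $\sigma$ into $-\sigma$. Write $g\circ\Gamma=s^k\varphi$. Fix $t_0\in I$ and take
$$\tilde x^s=\Gamma(s\chi(t),\sigma(t)),\qquad\sigma(t)=-L(t-t_0).$$
Then $R_0=L\chi^k\big(\psi(0,\sigma)+\varphi(0,\sigma)/L\big)$. Choose $L$ large, and then $\chi$ supported very close to $t_0$, with $L\int\chi^k=1$. ∎

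### 4.2 Proof of controllability

*Proof of Theorem 1.12, part 1.* A dense convex cone is the whole space. Hence finitely many generated vectors $v_i$, with exponents $k_i$, span $\mathbb R^{d-r}$ positively. Choose continuous functions $\lambda_i(\xi)\ge0$ with
$$\sum_i\lambda_i(\xi)v_i=\xi,\qquad\sum_i\lambda_i(\xi)\le C_0|\xi|.$$
Let $N:=\max k_i$. It suffices to consider small $T$, since one can first wait at $0$.

Apply Lemma 4.1 to the $v_i$, on disjoint intervals of $(0,T/2)$, with $\varepsilon\le1/(8C_0)$. Let $\tilde x=(\tilde y,\tilde z)$ be the sum of the resulting curves, with parameters $s_i=\lambda_i(\xi)^{1/k_i}$. For small $\xi$, its defect satisfies
$$\Big|\int_0^TR-\xi\Big|\le\frac{|\xi|}4,\qquad\int_0^T|R|\le C_1|\xi|,\tag{4.1}$$
where $C_1$ is independent of $T$. For another system with the same $N$-jet, the defect of the same curve changes by $O(\sum_is_i^{N+1})=o(|\xi|)$. So (4.1) still holds, and the rest of the proof applies to any such system.

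Let $x^*$ be a small target. Let $(y^*,z^*)(t)$ be the integral curve of $f_0$ that equals $x^*$ at time $T$. Let $\chi$ be smooth, equal to $0$ on $[0,T/2]$ and to $1$ near $T$. Solve (1.4) with $y=\tilde y+\chi y^*$. The difference $\delta=z-\tilde z$ satisfies
$$|\delta'-R|\le C|\delta|+C_T|x^*|,$$
where $C$ is independent of $T$. For small $T$, Grönwall's lemma and (4.1) give
$$|z(T)-\xi|\le\tfrac12|\xi|+C_T'|x^*| .$$

The continuous map $\xi\mapsto\xi-z(T)+z^*(T)$ therefore sends the closed ball of radius $2(C_T'+1)|x^*|$ into itself. By Brouwer's theorem it has a fixed point, for which $x(T)=x^*$. By uniqueness in (1.4), $x=(y^*,z^*)$ near $T$. Thus $u\in C_c^\infty(0,T)$, and Lemma 2.1 gives $\|u\|_{W^{m,\infty}}\le C_{T,m}|x^*|^{1/N}$. ∎

### 4.3 Proof of the criterion

*Proof of Theorem 1.8.* By Theorem 1.12, assertion 1 implies 2, 3 and 4.

Assume that $K\ne\mathbb R$. Changing $z$ into $-z$ if necessary, we have $K\subset\mathbb R_+$. For even $j\ge2$, let $\Sigma_j$ be the system obtained by adding $|y|^j\partial_z$ to $f_0$. It has the same form $\theta$, and $g$ becomes $g_j=g+|y|^j$.

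Along each horizontal arc, $0\le g\le g_j$ for small $s>0$. Hence $\Sigma_j$ has type $j$. Moreover, on a pencil, $g_j\circ\Gamma=O(s^k)$ implies $g\circ\Gamma=O(s^k)$. So $\Sigma_j$ has no compensating pencil, and its cone is $\mathbb R_+$. By Theorem 1.12, it has a drift in some $W^{m,\infty}$. Since $j$ is arbitrarily large, assertion 3 fails.

Suppose that assertion 2 holds, with exponent $\alpha$. Take $j>1/\alpha$, the corresponding $m$, and a small $T$. The target $(0,-\varepsilon)$ is reached by a curve $y$ with $\|y'\|_{W^{m,\infty}}\lesssim\varepsilon^\alpha$. Along the same curve, $\Sigma_j$ reaches $(0,-\varepsilon+O(\varepsilon^{\alpha j}))$. For small $\varepsilon$, this contradicts its drift. So assertion 2 fails.

If the system is of finite type, it has a drift by Theorem 1.12, and assertion 4 fails. If $0$ is not an accumulation point of $Z$, the system is of finite type by Proposition A.1.

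Finally, let the system have type $N$, and consider another one with the same $N$-jet. Let $Y\not\equiv0$ be the $y$-component of a horizontal arc or of a pencil $\Gamma$, and set $\mu=\operatorname{ord}Y$. Lifting $Y$ for the second system changes $\Gamma$, $g\circ\Gamma$ and $\theta(\partial_\sigma\Gamma)$ by $O(s^{(N+1)\mu})$. On the other hand, $\operatorname{ord}(g\circ\Gamma)\le N\mu$. Thus the second system has type $N$ and the same cone. ∎

## 5 Necessary condition for STLC: definite forms of even order

This section proves Theorem 1.13. It does not use Sections 2–4.

### 5.1 An adapted function

Let $I_k$ be the set of analytic germs $\psi$ such that $Y_1\cdots Y_l\psi(0)=0$ whenever $l\ge0$, $Y_i\in\mathcal L_{k_i}$ and $\sum_ik_i<k$. It is an ideal, by Leibniz's rule. For $j<k$, $\mathcal L_j$ maps $I_k$ into $I_{k-j}$. Since $f_0(0)=0$, $I_1$ is the maximal ideal.

**Lemma 5.1.** *There is $\phi\in I_n$ with $d\phi(0)=\mathbb P$.*

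*Proof.* Choose $Z_1,\dots,Z_e\in\mathcal L_{n-1}$ such that, for each $k<n$, the values at $0$ of those in $\mathcal L_k$ form a basis of $\mathcal L_k(0)$. The points $\exp(t_eZ_e)\circ\dots\circ\exp(t_1Z_1)(0)$ form a submanifold whose tangent space at $0$ lies in $\ker\mathbb P$. Let $\phi$ be an analytic function vanishing on it, with $d\phi(0)=\mathbb P$. Then $Z_1^{\beta_1}\cdots Z_e^{\beta_e}\phi(0)=0$ for all $\beta$.

We show by induction on $l$ that $Y_1\cdots Y_l\phi(0)=0$ when the total weight is less than $n$. Exchanging two adjacent factors adds a shorter product of weight less than $n$, so the factors may be permuted freely. Each $Y\in\mathcal L_k$ is a combination of the $Z_i\in\mathcal L_k$ and of a field of $\mathcal L_k$ that vanishes at $0$. Expand the product accordingly. In each term, either move a factor vanishing at $0$ to the left, or put the $Z_i$ in order. In both cases the term is zero. ∎

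### 5.2 Proof of the drift

Let $T$ and $\|u\|_{L^\infty}$ be small. Set $\xi(t):=\int_0^tu$ and $\Delta:=\int_0^T|\xi|^n$. Let $E_\xi$ be the time-one flow of $f_\xi$, and write $x=E_\xi(q)$. Then $q(0)=0$ and
$$q'=E_\xi^*f_0(q)+\sum_iu_i\Big(E_\xi^*f_i-\int_0^1E_{\tau\xi}^*f_i\,d\tau\Big)(q).$$
The term of degree $j$ in the Taylor expansion of the right side with respect to $\xi$ is
$$\frac1{j!}\operatorname{ad}_{f_\xi}^j(f_0)+\frac j{(j+1)!}\sum_iu_i\operatorname{ad}_{f_\xi}^j(f_i).\tag{5.1}$$
Its coefficients lie in $\mathcal L_j$, because the brackets of two control fields have weight $1$.

The ring of analytic germs is Noetherian. Let $\psi_k$ be a finite vector of generators of $I_k$. By (5.1), for $1\le k\le n$,
$$\Big|\frac d{dt}\psi_k(q)\Big|\lesssim\sum_{j=0}^{k-1}|\xi|^j|\psi_{k-j}(q)|+|\xi|^k .$$
Hölder's inequality gives $\int_0^T|\xi|^j\le T^{1/n}\Delta^{j/n}$ for $1\le j<n$. By induction on $k$ and Grönwall's lemma,
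$$|\psi_k(q)|\lesssim T^{1/n}\Delta^{k/n}\quad(k<n),\qquad|\psi_n(q)|\lesssim\Delta.\tag{5.2}$$

Apply the same expansion to $\phi$, keeping the term of degree $n$. We obtain
$$\phi(q(T))=\frac1{n!}\int_0^T\mathbb P\big(\operatorname{ad}_{f_{\xi(t)}}^n(f_0)(0)\big)\,dt+O\big((T^{1/n}+\|u\|_{L^\infty})\Delta\big)\ge c\Delta .$$

It remains to compare $q(T)$ with $x(T)$. The vectors $f_i(0)$ are independent, so $|\xi|\lesssim|x-q|$. With (5.2) for $k=1$, this gives $|\xi(T)|^n\lesssim|x(T)|^n+T\Delta$. At time $T$, Taylor's formula along $f_\xi$, (5.2) and Young's inequality yield
$$|\phi(x)-\phi(q)|\lesssim\sum_{j=1}^{n-1}|\xi|^j|\psi_{n-j}(q)|+|\xi|^n\lesssim T^{1/n}\Delta+|x|^n .$$
Since $\phi(x)=\mathbb Px+O(|x|^2)$, (1.3) holds with $\alpha=0$. ∎

## A Postponed proofs

### A.1 Isolated uncontrollable equilibria

Let $r=d-1$ and $b:=\partial_yg+\partial_zg\,a$. Then $dg=b\,dy+\partial_zg\,\theta$, and $Z=\{g=0,\ b=0\}$.

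**Proposition A.1.** *If $K\neq\mathbb R$ and $0$ is not an accumulation point of $Z$, then the system is of finite type.*

*Proof.* By Łojasiewicz's inequality, $|g|+|b|\gtrsim|x|^{N_0}$ near $0$, for some $N_0\in\mathbb N^*$. Suppose that a horizontal arc $\gamma=(y,z)$ satisfies $\operatorname{ord}(g\circ\gamma)>2N_0\operatorname{ord}\gamma$. Then $\beta:=\operatorname{ord}(b\circ\gamma)\le N_0\operatorname{ord}\gamma$. Replacing $s$ by $s^2$, we may assume that $\operatorname{ord}(g\circ\gamma)\ge2\beta+2$.

Choose $i$ such that $b_i(\gamma)=\kappa s^\beta+O(s^{\beta+1})$ with $\kappa\ne0$. Let $\Gamma$ be the pencil above $y(s)+\sigma s^{\beta+1}e_i$, so that $\Gamma=\gamma+O(s^{\beta+1})$. If $g\circ\Gamma=O(s^k)$, integrating $dg$ with respect to $\sigma$ and using (3.1) gives
$$g\circ\Gamma=\kappa\sigma s^{2\beta+1}+O(s^{2\beta+2})+O(s^{k+1}).$$
By induction, this holds with $k=2\beta+1$. The arcs with $\sigma>0$ and $\sigma<0$ then generate numbers of opposite signs. This contradicts $K\ne\mathbb R$. ∎

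### A.2 The integrability condition

*Proof of Corollary 1.9.* A linear change of $x_3$ reduces the problem to $a(0)=0$. The system is of finite type, by Łojasiewicz's inequality, and horizontal arcs generate only positive numbers. By Theorem 1.8, it is smooth-STLC if and only if a compensating pencil exists.

Let $\omega:=(\partial_1a_2-\partial_2a_1)\,dx_1\wedge dx_2$. For a pencil above $Y(s,\sigma)$,
$$\partial_s\big(\theta(\partial_\sigma\Gamma)\big)=-\omega(\partial_sY,\partial_\sigma Y).$$
The absence of compensating pencils therefore means that
$$\operatorname{ord}\omega(\partial_sY,\partial_\sigma Y)\ge\operatorname{ord}(g\circ Y)\quad\text{for every analytic }Y\text{ with }Y(0,\sigma)=0.\tag{A.1}$$

Let $\pi$ be a composition of point blow-ups above $0$ such that, locally, $g\circ\pi$ is a monomial $w^q$ times a unit. Write $\pi^*\omega=\tilde\omega\,dw_1\wedge dw_2$.

If (A.1) holds, apply it to $Y=\pi$ with $s=w_i$, for each $i$ with $q_i>0$. This shows that $w^q$ divides $\tilde\omega$. Conversely, every $Y\not\equiv0$ lifts analytically through $\pi$ near $(0,\sigma)$, for generic $\sigma$. So divisibility in all local coordinate systems implies (A.1).

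Finally, $|\tilde\omega/w^q|$ is locally integrable if and only if $w^q$ divides $\tilde\omega$. Since $\pi$ is proper and is a diffeomorphism away from $\pi^{-1}(0)$, (A.1) is equivalent to the integrability of $|\omega|/g$ near $0$. ∎
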